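# Linear Convergence without Constraint Qualification for Split Feasibility Problems with Smooth Strongly Convex Constraints and Closed-Range Operators

Claude

*Autonomous unpublished manuscript*

We study consistent split feasibility problems in Hilbert spaces in which both sets are level sets of strongly convex functions with Lipschitz gradients and the operator has closed range. No Slater or linear regularity condition is assumed. Given bounds $\kappa$ and $\chi$ on the condition numbers of the functions and of the operator, we construct a ball-relaxed algorithm that converges in norm at a linear rate depending only on $\kappa$ and $\chi$. For small $\varepsilon$, a second algorithm comes within relative distance $\varepsilon$ of the solution set using $O(\sqrt\kappa\log(1/\varepsilon))$ gradients and $O(\chi\sqrt\kappa\log(1/\varepsilon))$ applications of the operator and its adjoint. For $\kappa\ge2$ and $\chi\ge3$, both orders are optimal among deterministic methods. Under the corresponding assumptions for $m$ constraints with $m$ operators, the optimal number of operator applications is $2^{\Theta(m)}\chi^2\sqrt\kappa\log(1/\varepsilon)$. We close with an application to the split equality problem.

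## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C$ and $Q$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [2] solves it by the iteration $x_{n+1}=P_C(x_n-\alpha_nA^*(I-P_Q)Ax_n)$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ are level sets, these projections are expensive, and Yang [3] replaced the sets by half-spaces. For an $\alpha$-strongly convex $c$, Yu, Zhan and Wang [4] used instead the ball

$$C_n=\Big\{x:\ c(x_n)+\langle \xi_n,x-x_n\rangle+\frac\alpha2\|x-x_n\|^2\le0\Big\},\qquad \xi_n\in\partial c(x_n), \tag{2}$$

and a similar ball $Q_n$ for a $\beta$-strongly convex $q$. Li, Liu and Gao [5] proved weak convergence of

$$x_{n+1}=P_{C_n}\big(x_n-\alpha_n[(I-P_{C_n})x_n+A^*(I-P_{Q_n})Ax_n]\big) \tag{3}$$

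under two stepsize rules, and applied it to the split equality problem.

Half-spaces already give weak convergence, so these theorems leave open what strong convexity is worth. The known linear rates for CQ-type methods [6, 7] assume bounded linear regularity and deteriorate with its modulus. In fact, (3) is sublinear on two tangent discs (Remark 10).

Related problems have faster methods. Nesterov's minimax scheme [8, Section 2.3] converges linearly when all the functions are smooth and strongly convex, but $q\circ A$ is not strongly convex if $\ker A\ne\{0\}$. Xu [9] obtained complexity polylogarithmic in $1/\varepsilon$ for a few functional constraints, assuming that Lagrange multipliers exist. Optimal methods are known for affine constraints, by Salim, Condat, Kovalev and Richtárik [10], and for bilinearly coupled saddle problems, by Kovalev and Borodich [11]. The obstacle in (1) is that the correct weight in $\lambda c+(1-\lambda)q\circ A$ is unknown and may be zero. If $A$ has a kernel, the condition number of this function is unbounded as $\lambda\to0$.

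We show that this degeneracy costs nothing. Suppose that (1) is consistent, that $c$ and $q$ are smooth and strongly convex with condition numbers at most $\kappa$, and that $A$ has closed range and condition number at most $\chi$ on $(\ker A)^\perp$. Then a ball-relaxed algorithm converges in norm with ratio $1-1/(256\kappa\chi^2)$, whatever the position of the sets. A second algorithm attains the optimal deterministic complexity, which turns out to have the same order as for a single affine constraint [10]. We also treat $m$ constraints with $m$ operators, which includes the problem with multiple output sets [12]. There, $\chi$ is replaced by $\chi^2$ and a factor exponential in $m$ appears. Both changes are unavoidable.

The main idea is to store the iterate as a sum of components, one for each intersection of kernels. Each constraint then sees only the components that affect it and admits a ball relaxation in those components. The kernels are never computed. The resulting errors are charged to each constraint separately, so no multiplier enters the estimates.

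Several tools are borrowed. The decomposition resembles layered least squares [13], the damped ball step is related to the moving balls method [14], and the update of the auxiliary vectors is a form of gradient tracking [15]. Chebyshev filtering is used as in [10, 16], and cutting planes in multiplier space appear in [9]. Our lower bound builds on the chain construction of Scaman et al. [16] and the resisting oracle of Nemirovsky and Yudin [17].

Section 2 contains the assumptions and auxiliary lemmas. Section 3 presents the two algorithms and their analysis, Section 4 proves the lower bounds, and Section 5 treats the split equality problem.

## 2. Preliminaries

Let $m\ge2$, let $\mathcal H,\mathcal H_1,\dots,\mathcal H_m$ be real Hilbert spaces, and let $A_j:\mathcal H\to\mathcal H_j$ be bounded and linear. We consider the problem

$$\text{find }x\in\mathcal H\text{ such that }f_j(x):=c_j(A_jx)\le0,\qquad j=1,\dots,m, \tag{4}$$

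with solution set $\mathcal S$. For $J\subseteq\{1,\dots,m\}$, put $N_J=\bigcap_{j\in J}\ker A_j$ and $V_J=N_J^\perp$, where $N_\emptyset=\mathcal H$. We assume the following, with known constants $\kappa,\chi\ge1$.

- **(A1)** Each $c_j:\mathcal H_j\to\mathbb R$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.
- **(A2)** $\|A_j\|\le1$, and $\|x\|^2\le\chi^2\sum_{j\in J}\|A_jx\|^2$ for all $J$ and all $x\in V_J$.
- **(A3)** $\mathcal S\ne\emptyset$.

A finite $\chi$ exists exactly when all the stacked operators $(A_j)_{j\in J}$ have closed range. This is automatic in finite dimensions.

By the *SFP case* we mean $m=2$ and $A_1=I$. Problem (1) takes this form with $c_1=c/\alpha$, $A_2=A/\nu$ and $c_2(y)=q(\nu y)/(\beta\nu^2)$, where $\nu>0$ is an upper bound for $\|A\|$.

*Definition 1.* Put $\Delta^2=\max_j(|c_j(0)|+\|\nabla c_j(0)\|^2)$. A point $x$ is an *$\varepsilon$-solution* if $\operatorname{dist}(x,\mathcal S)\le\varepsilon\Delta$. A *function call* returns $c_j(y)$ and $\nabla c_j(y)$ for one $j$ and $y$. An *operator call* returns one vector $A_jx$ or $A_j^*y$.

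We start from the origin, which is no restriction after a translation. We assume $\Delta>0$, since otherwise $0\in\mathcal S$. By (A1), $c_j\ge-\Delta^2$ everywhere.

**Lemma 2** (see [8, Theorem 2.1.5]). *If $F$ is convex with an $L$-Lipschitz gradient, then*

$$\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

**Lemma 3.** *For $0<\gamma\le1/8$ there is a polynomial $p$ of degree $O(\sqrt m\,\chi\log(1/\gamma))$ such that $p(0)=1$, $0\le p<1$ on $(0,m]$, and $p\le\gamma$ on $[\chi^{-2},m]$.*

*Proof.* Transfer the Chebyshev polynomial of degree $k\ge1$ to $[\chi^{-2},m]$, normalize it to equal $1$ at $0$, and square it. The result decreases strictly on $[0,\chi^{-2}]$ and is at most $4\exp(-4k/(\sqrt m\,\chi))$ on $[\chi^{-2},m]$. □

**Lemma 4** (see [18, 19]). *Let $\Omega\subset\mathbb R^m$ be a convex body with centroid $z$.*

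*(1) A closed half-space containing $z$ contains at least the fraction $1/e$ of the volume of $\Omega$.*

*(2) An affine function that maps $\Omega$ onto $[0,r]$ is at least $r/(m+1)$ at $z$.*

The next lemma is a special case of the accelerated mirror-prox method of Chen, Lan and Ouyang [20]. We prove it for our choice of parameters.

**Lemma 5.** *On a Hilbert space, let $F$ be convex and differentiable with $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{K^2}2\|y-x\|^2$. Let $B$ be linear and skew-adjoint with $\|B\|\le K$, and let $N\ge2K$ be an integer. Put $a_k=k/(2KN)$ and $s_k=a_1+\dots+a_k$. Starting from $\bar z_0=v_0$, define for $1\le k\le N$*

$$\begin{aligned}y_k&=(s_{k-1}\bar z_{k-1}+a_kv_{k-1})/s_k, & z_k&=v_{k-1}-a_k(\nabla F(y_k)+Bv_{k-1}),\\ v_k&=v_{k-1}-a_k(\nabla F(y_k)+Bz_k), & \bar z_k&=(s_{k-1}\bar z_{k-1}+a_kz_k)/s_k.\end{aligned}\tag{5}$$

*Then $F(\bar z_N)-F(z)+\langle Bz,\bar z_N\rangle\le(2K/N)\|z-v_0\|^2$ for all $z$.*

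*Proof.* We have $K^2a_k^2/s_k\le1/2$ and $\bar z_k-y_k=(a_k/s_k)(z_k-v_{k-1})$. Smoothness and convexity give

$$s_kF(\bar z_k)\le s_{k-1}F(\bar z_{k-1})+a_kF(z)+a_k\langle\nabla F(y_k),z_k-z\rangle+\tfrac14\|z_k-v_{k-1}\|^2 .$$

By the definition of $v_k$,

$$2a_k\langle\nabla F(y_k)+Bz_k,z_k-z\rangle=\|v_{k-1}-z\|^2-\|v_k-z\|^2+\|z_k-v_k\|^2-\|z_k-v_{k-1}\|^2 .$$

Moreover, $\|z_k-v_k\|\le\frac12\|z_k-v_{k-1}\|$ and $\langle Bz_k,z_k-z\rangle=\langle Bz,z_k\rangle$. Summing over $k$ and using $s_N\ge N/(4K)$ proves the claim. □

We also need a Hölder error bound with an explicit constant. For convex quadratic systems in finite dimensions, exponents of this form go back to Wang and Pang [21].

**Lemma 6.** *Assume (A1)–(A3), and put $\Gamma=16m^{3/2}\kappa\chi^3$. If $0\le s\le1$ and $f_j(x)\le s\Delta^2$ for all $j$, then $\operatorname{dist}(x,\mathcal S)\le\Gamma\Delta s^{2^{-m}}$.*

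*Proof.* Let $z=P_{\mathcal S}x$ and $d=x-z$. Number the constraints so that $\|A_1d\|\le\dots\le\|A_md\|$. Put $J_k=\{1,\dots,k\}$ and $d_k=P_{V_{J_k}}d$, so that $d_0=0$. By (A2),

$$\|d_k\|^2\le m\chi^2\|A_kd\|^2,\qquad1\le k\le m. \tag{6}$$

The set $\{c_j\le\Delta^2\}$ has diameter at most $4\Delta$, and $\|\nabla c_j\|\le2\sqrt\kappa\Delta$ on it. In particular, $\|d_k\|\le4\sqrt m\,\chi\Delta$.

Suppose that $d_k\ne d$. The point $z'=z+(d-d_k)/2$ is closer to $x$ than $z$ is, and it satisfies the first $k$ constraints. Hence it violates a constraint $j>k$. This shows that $d_m=d$. For $k<m$, strong convexity and smoothness at $z+d/2$ give

$$0<f_j(z')\le\tfrac12s\Delta^2-\tfrac18\|A_jd\|^2+\sqrt\kappa\Delta\|d_k\|+\tfrac\kappa8\|d_k\|^2 .$$

Since $\|A_{k+1}d\|\le\|A_jd\|$, it follows from (6) that

$$\|d_{k+1}\|^2\le4m\chi^2s\Delta^2+\tfrac34\Gamma\Delta\|d_k\| .$$

If instead $d_k=d$, then $d_{k+1}=d_k$. In both cases, induction yields $\|d_k\|\le\Gamma\Delta s^{2^{-k}}$. □

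## 3. The Algorithms and Their Convergence

We assume (A1)–(A3) throughout this section, and first lift the problem to a product space.

Let $\mathcal J$ be the family of proper subsets of $\{1,\dots,m\}$. In the SFP case we omit $\{1\}$, whose kernel is trivial, so that $\mathcal J=\{\emptyset,\{2\}\}$. On $\mathcal X=\mathcal H^{\mathcal J}$, with elements $\mathbf x=(x_J)$, define

$$T\mathbf x=\sum_Jx_J,\qquad P\mathbf x=(P_{N_J}x_J)_J .$$

Let $I_j$ be the orthogonal projection that keeps the components with $j\notin J$ and annihilates the others. Put

$$|\mathbf x|_j=\|I_j\mathbf x\|,\qquad F_j(\mathbf x)=f_j(TI_j\mathbf x),\qquad L=2^{m-1}\kappa .$$

Each $F_j$ is convex, $\nabla F_j$ takes values in the range of $I_j$, and $\|\nabla F_j(\mathbf x)-\nabla F_j(\mathbf y)\|\le L|\mathbf x-\mathbf y|_j$. Also $A_jTI_jP=A_jTP$, so $F_j(P\mathbf x)=f_j(TP\mathbf x)$.

**Lemma 7.** *For every $d\in\mathcal H$ there is $\mathbf h=P\mathbf h$ with $\|\mathbf h\|\le\|d\|$ such that, for all $j$,*

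$$A_jT\mathbf h=A_jd,\qquad|\mathbf h|_j^2\le m\chi^2\|A_jd\|^2 .$$

*Proof.* Order the indices and define $J_k$ and $d_k$ as in (6). Put $h_{J_k}=d_{k+1}-d_k\in N_{J_k}$ for $0\le k<m$, and let the other components vanish. These vectors are mutually orthogonal, $T\mathbf h=d_m$, and $|\mathbf h|_j=\|d_j\|$. Now apply (6). □

The algorithms cannot apply $P$. In its place they use

$$R\mathbf x=\Big(p\big(\textstyle\sum_{j\in J}A_j^*A_j\big)x_J\Big)_J,\qquad\Pi=I-R,$$

with $p$ from Lemma 3. The operators $R$, $P$ and $I_j$ commute, and

$$RP=P,\qquad0\le R-P\le\gamma(I-P). \tag{7}$$

A *state* is a tuple $(\mathbf x,\mathbf w_1,\dots,\mathbf w_m)$ such that $I_j\mathbf w_j=\mathbf w_j$ and $P\mathbf w_j=P\mathbf g_j$, where $\mathbf g_j=\nabla F_j(\mathbf x)$. The *initial state* has $\mathbf x=0$ and $\mathbf w_j=\mathbf g_j$. To *move* a state to a point $\mathbf x'$ means to form the state with

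$$\mathbf w_j'=R\big(\mathbf w_j+\nabla F_j(\mathbf x')-\mathbf g_j\big). \tag{8}$$

The following quantities are used only in the analysis:

$$\xi=TP\mathbf x,\quad\mathbf e=(I-P)\mathbf x,\quad\boldsymbol\varphi_j=(I-P)\mathbf w_j,\quad E_j=L|\mathbf e|_j^2+\frac{\|\boldsymbol\varphi_j\|^2}L .$$

Their computable substitutes are

$$b_j=F_j(\mathbf x)-\langle\mathbf g_j-\mathbf w_j,\mathbf x\rangle,\qquad\hat E_j=L|\Pi\mathbf x|_j^2+\frac{\|\Pi\mathbf w_j\|^2}L .$$

Primes refer to the state after a move.

**Lemma 8.** *For every state and every move,*

$$\tfrac34E_j\le\hat E_j\le E_j,\qquad-\tfrac12E_j\le f_j(\xi)-b_j\le E_j,\qquad\|\boldsymbol\varphi_j'\|\le\gamma\big(\|\boldsymbol\varphi_j\|+\|\mathbf g_j'-\mathbf g_j\|\big).$$

*Proof.* The first and third statements follow from (7), (8) and $\gamma\le1/8$. Since $P(\mathbf g_j-\mathbf w_j)=0$, we have

$$f_j(\xi)-b_j=\big[F_j(\mathbf x-\mathbf e)-F_j(\mathbf x)+\langle\mathbf g_j,\mathbf e\rangle\big]-\langle\boldsymbol\varphi_j,\mathbf e\rangle .$$

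The bracket lies in $[0,E_j/2]$, and $|\langle\boldsymbol\varphi_j,\mathbf e\rangle|\le E_j/2$. □

*Algorithm 1.* Set $\gamma=1/8$, $\mu=1/(2m\chi^2)$, $\Lambda=L/\mu$ and $t=1/(8\Lambda)$. Begin with the initial state. At the current state, with point $\mathbf x_n$, form

$$B_j=\Big\{\mathbf h\in\mathcal X:\ b_j-\Lambda\hat E_j+\langle\mathbf w_j,\mathbf h\rangle+\frac\mu2|\mathbf h|_j^2\le0\Big\}. \tag{9}$$

Let $\mathbf h_n$ be the projection of $0$ onto $\bigcap_jB_j$, and move the state to

$$\mathbf x_{n+1}=R(\mathbf x_n+t\mathbf h_n). \tag{10}$$

The $n$th iterate in $\mathcal H$ is $x_n=T\mathbf x_n$.

In the components seen by the $j$th constraint, (9) is a ball of the form (2). Each component of $\mathbf h_n$ lies in the span of the corresponding components of the $\mathbf w_j$, because projecting onto that span preserves (9) and does not increase the norm. Finding $\mathbf h_n$ therefore needs no calls, and in the SFP case it involves three real unknowns. One iteration uses $m$ function calls and $2^{O(m)}\chi$ operator calls.

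**Theorem 9.** *Under (A1)–(A3), Algorithm 1 is well defined, and there is $x^*\in\mathcal S$ such that*

$$\|x_n-x^*\|\le4^m\Gamma\Delta\Big(1-\frac1{8m4^m\kappa\chi^2}\Big)^n,\qquad n\ge0 .$$

*Proof.* We first show that the sets (9) have a common point. Let $z=P_{\mathcal S}\xi$, and take $\mathbf h$ from Lemma 7 for $d=z-\xi$. By strong convexity of $c_j$,

$$0\ge f_j(z)\ge f_j(\xi)+\langle\nabla F_j(P\mathbf x),\mathbf h\rangle+\mu|\mathbf h|_j^2 .$$

Since $\mathbf h=P\mathbf h$, we have $\langle\mathbf g_j,\mathbf h\rangle=\langle\mathbf w_j,\mathbf h\rangle$. Hence

$$\langle\nabla F_j(P\mathbf x),\mathbf h\rangle\ge\langle\mathbf w_j,\mathbf h\rangle-L|\mathbf e|_j|\mathbf h|_j\ge\langle\mathbf w_j,\mathbf h\rangle-\frac\mu2|\mathbf h|_j^2-\frac\Lambda2E_j .$$

Lemma 8 and $\Lambda\ge2$ give $f_j(\xi)-\Lambda E_j/2\ge b_j-\Lambda\hat E_j$. Thus $\mathbf h\in B_j$ for all $j$, and

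$$\|\mathbf h_n\|\le\operatorname{dist}(\xi_n,\mathcal S). \tag{11}$$

Next we prove a contraction for each constraint separately. Write $\mathbf h=\mathbf h_n$. Since $(\|\boldsymbol\varphi_j\|+L|\mathbf e|_j)^2\le2LE_j$, we obtain from (9) and Lemma 8

$$\begin{aligned}\langle\nabla F_j(P\mathbf x),P\mathbf h\rangle&\le\langle\mathbf w_j,\mathbf h\rangle+(\|\boldsymbol\varphi_j\|+L|\mathbf e|_j)|\mathbf h|_j\\&\le\langle\mathbf w_j,\mathbf h\rangle+\frac\mu4|\mathbf h|_j^2+2\Lambda E_j\\&\le-f_j(\xi)+(1+3\Lambda)E_j-\frac\mu4|\mathbf h|_j^2 .\end{aligned}$$

Now $P\mathbf x'=P\mathbf x+tP\mathbf h$ and $\mu=8Lt$, so smoothness gives

$$f_j(\xi')\le(1-t)f_j(\xi)+\tfrac12E_j-\tfrac32Lt^2|\mathbf h|_j^2 . \tag{12}$$

For the errors, we use

$$\mathbf e'=(R-P)(\mathbf e+t\mathbf h),\qquad\mathbf x'-\mathbf x=-\Pi\mathbf e+tR\mathbf h . \tag{13}$$

These identities and Lemma 8 imply $|\mathbf e'|_j\le\gamma(|\mathbf e|_j+t|\mathbf h|_j)$ and $\|\boldsymbol\varphi_j'\|\le\gamma(\|\boldsymbol\varphi_j\|+L|\mathbf e|_j+Lt|\mathbf h|_j)$. Therefore

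$$E_j'\le\tfrac5{64}\big(E_j+Lt^2|\mathbf h|_j^2\big).$$

Adding this to (12) and using $t\le1/16$, we get

$$f_j(\xi')+E_j'\le(1-t)\big(f_j(\xi)+E_j\big). \tag{14}$$

Finally, the initial state satisfies $f_j(\xi)+E_j\le\Delta^2$. Put $\rho=(1-t)^{2^{-m}}$, so that $15/16\le\rho\le1-2^{-m}t$. By (14), Lemma 6 and (11),

$$\|\mathbf h_n\|\le\operatorname{dist}(\xi_n,\mathcal S)\le\Gamma\Delta\rho^n .$$

Induction in (13) gives $\|\mathbf e_n\|\le t\Gamma\Delta\rho^n$, and then $\|\mathbf x_{n+1}-\mathbf x_n\|\le2t\Gamma\Delta\rho^n$. So $\mathbf x_n$ converges to some $\mathbf x^*$, with $\|\mathbf x_n-\mathbf x^*\|\le2^{m+1}\Gamma\Delta\rho^n$. The point $x^*=T\mathbf x^*=\lim\xi_n$ belongs to $\mathcal S$. The estimate follows from $\|T\|\le2^{m/2}$. □

*Remark 10.* Iteration (3) has no linear rate, even when $\kappa=\chi=1$. Let $A=I$ on $\mathbb R^2$, and let $C$ and $Q$ be the unit discs centred at $(1,0)$ and $(-1,0)$, so that the ball relaxations are exact. Start in $C$, off the horizontal axis, with $\|x_0\|<1$. Both rules of [5] give $\alpha_n<2$, and $\|x_n\|$ decreases to $0$.

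The gradient step multiplies the second coordinate by $1-\alpha_n(1-\|x_n+(1,0)\|^{-1})$, which is positive and tends to $1$. The projection onto $C$ also multiplies it by a positive factor tending to $1$. Hence $\|x_n\|^{1/n}\to1$.

To improve the dependence on $\kappa$ and $\chi$, we now minimize weighted sums of the constraints. The essential point is that a fixed relative improvement has a cost independent of the weights, however small some of them are.

From now on, $\gamma=1/(12m)$. Let $\lambda_j>0$ with $\sum_j\lambda_j=1$, and put

$$F=\sum_j\lambda_jF_j,\qquad W=\sum_j\lambda_jI_j .$$

The operator $W$ multiplies each component by a positive number. For a positive operator $G$, write $\|\mathbf h\|_G^2=\langle G\mathbf h,\mathbf h\rangle$. We choose $G$ and $\theta$ as follows.

- In general, $G=W$ and $\theta^2=m\chi^2$.
- In the SFP case, $\theta^2=2$. The operator $G$ equals $W$ on the component $\{2\}$. On the component $\emptyset$ it equals $M(I-p(M))^{-1}$, where $M=\lambda_1I+\lambda_2A_2^*A_2$.

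The inverse of the latter block is a polynomial in $M$ of degree $O(\chi)$. By Lemma 3, the block is at least $M$ on $\mathcal H$ and at most $2M$ on $V_{\{2\}}$. In both cases we have three properties.

- **(G1)** $\|(I-P)\mathbf h\|_W=\|(I-P)\mathbf h\|_G\le\|\mathbf h\|_G$.
- **(G2)** $\sum_j\lambda_j\|A_jTI_j\mathbf h\|^2\le2^{m-1}\|\mathbf h\|_G^2$.
- **(G3)** For each $d$ there is $\mathbf h=P\mathbf h$ with $A_jT\mathbf h=A_jd$ for all $j$ and $\|\mathbf h\|_G^2\le\theta^2\sum_j\lambda_j\|A_jd\|^2$.

Property (G1) holds because $I-P$ annihilates the component $\emptyset$, and (G2) follows from the Cauchy–Schwarz inequality. In general, (G3) follows from Lemma 7. In the SFP case, take $h_\emptyset=P_{V_{\{2\}}}d$ and $h_{\{2\}}=P_{N_{\{2\}}}d$.

A *$\lambda$-round* from a state is defined as follows. Put $\mathbf v=\sum_j\lambda_j(\mathbf g_j-\mathbf w_j)$, and give $\mathcal X\times\mathcal X$ the squared norm $\theta^{-2}\|\mathbf y\|_G^2+L^{-1}\|\mathbf u\|_W^2$. Starting from $(\mathbf x,0)$, apply (5) to the function $(\mathbf y,\mathbf u)\mapsto F(\mathbf y)-\langle\mathbf v,\mathbf y\rangle$, with

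$$B(\mathbf y,\mathbf u)=(-\theta^2G^{-1}W\Pi\mathbf u,\ L\Pi\mathbf y),\qquad K=\theta\sqrt L,\qquad N=\lceil2000mK\rceil .$$

Then move the state to the first component $\mathbf x'$ of $\bar z_N$.

In this norm the gradient is $(\theta^2G^{-1}(\nabla F(\mathbf y)-\mathbf v),0)$, and the bilinear form of $B$ is $\langle W\Pi\mathbf y,\mathbf u'\rangle-\langle W\Pi\mathbf u,\mathbf y'\rangle$. So (G1) and (G2) give the hypotheses of Lemma 5. A round uses $2^{O(m)}\theta\sqrt\kappa$ function calls and $2^{O(m)}\theta\chi\sqrt\kappa$ operator calls.

To each state we attach the computable vector $U\in\mathbb R^m$ with $U_j=b_j+3\hat E_j$. By Lemma 8,

$$f_j(\xi)+E_j\le U_j\le f_j(\xi)+4E_j . \tag{15}$$

**Lemma 11.** *A $\lambda$-round produces a state with $\langle\lambda,U'\rangle\le\langle\lambda,U\rangle/(m+1)$.*

*Proof.* The function $f=\sum_j\lambda_jf_j$ is strongly convex on $V_{\{1,\dots,m\}}$ and constant along the orthogonal complement. It therefore has a minimizer $z$, and $f^*:=f(z)\le0$ by (A3). Put

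$$\Phi=f(\xi)-f^*+\sum_j\lambda_jE_j\le\langle\lambda,U\rangle-f^* .$$

Take $\mathbf h$ from (G3) for $d=z-\xi$, and set $\mathbf x^*=P\mathbf x+\mathbf h$. This point minimizes $F$ on the range of $P$, so $P\nabla F(\mathbf x^*)=0$. Strong convexity gives $\sum_j\lambda_j\|A_jd\|^2\le2(f(\xi)-f^*)$. Since $\mathbf x^*-\mathbf x=\mathbf h-\mathbf e$, it follows that

$$\theta^{-2}\|\mathbf x^*-\mathbf x\|_G^2\le4\Phi . \tag{16}$$

Let $D(\mathbf y)=F(\mathbf y)-F(\mathbf x^*)-\langle\nabla F(\mathbf x^*),\mathbf y-\mathbf x^*\rangle$ and $\mathbf g_j^*=\nabla F_j(\mathbf x^*)$. Then $D(P\mathbf y)=f(TP\mathbf y)-f^*$. Applying Lemma 2 to each $F_j$, and then Young's inequality, we obtain

$$\sum_j\lambda_j\|\nabla F_j(\mathbf y)-\mathbf g_j^*\|^2\le2LD(\mathbf y),\qquad D(\mathbf y+\mathbf k)\le2D(\mathbf y)+L\|\mathbf k\|_W^2 . \tag{17}$$

In particular, $D(\mathbf x)\le2\Phi$.

The operator $W\Pi$ is invertible on the range of $I-P$. So there is $\mathbf u^*$ in that range with

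$$W\Pi\mathbf u^*=\nabla F(\mathbf x^*)-\mathbf v=\sum_j\lambda_j\big[(I-P)(\mathbf g_j^*-\mathbf g_j)+\boldsymbol\varphi_j\big].$$

The $j$th bracket lies in the range of $I_j$. Pairing with $\Pi\mathbf u^*$ and using Cauchy–Schwarz, we find

$$\|\Pi\mathbf u^*\|_W^2\le2\sum_j\lambda_j\big(\|\mathbf g_j^*-\mathbf g_j\|^2+\|\boldsymbol\varphi_j\|^2\big)\le10L\Phi .$$

Hence $\|\mathbf u^*\|_W^2\le14L\Phi$.

Put $\eta=1/(1000m)$, and apply Lemma 5 at the point $(\mathbf x^*,\mathbf u^*-L\Pi\mathbf x')$. We have $\Pi\mathbf x^*=0$, and $\mathbf x^*$ is orthogonal to both $\mathbf v$ and $\nabla F(\mathbf x^*)$. With (16), the lemma therefore gives

$$D(\mathbf x')+L\|\Pi\mathbf x'\|_W^2\le\eta\big(32\Phi+2L\|\Pi\mathbf x'\|_W^2\big).$$

Since $\|\Pi\mathbf x'\|_W^2\ge\frac34\|\mathbf e'\|_W^2$, this and (17) yield

$$f(\xi')-f^*\le2D(\mathbf x')+L\|\mathbf e'\|_W^2\le64\eta\Phi .$$

By Lemma 8 and (17),

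$$\frac1L\sum_j\lambda_j\|\boldsymbol\varphi_j'\|^2\le3\gamma^2\big(\Phi+2D(\mathbf x)+2D(\mathbf x')\big)\le18\gamma^2\Phi .$$

Substituting the last two estimates into (15), we get

$$\langle\lambda,U'\rangle-f^*\le(320\eta+72\gamma^2)\Phi\le\frac{\langle\lambda,U\rangle-f^*}{m+1}.$$

The claim follows because $f^*\le0$. □

*Algorithm 2.* Given $\varepsilon\in(0,1)$, put $s=(\varepsilon/(2\Gamma))^{2^m}$. Let $\Sigma\subset\mathbb R^m$ be the probability simplex, and let state $0$ be the initial state. Having states $0,\dots,k$, with points $\mathbf x^i$ and vectors $U^i$, put

$$\omega_k(\lambda)=\min_{i\le k}\langle\lambda,U^i\rangle,\qquad r_k=\max_\Sigma\omega_k,\qquad\Omega_k=\{(\lambda,\tau):\lambda\in\Sigma,\ 0\le\tau\le\omega_k(\lambda)\}.$$

(1) If $r_k>s\Delta^2$, let $(\lambda,\tau)$ be the centroid of $\Omega_k$. Obtain state $k+1$ by a $\lambda$-round from a state attaining the minimum in $\omega_k(\lambda)$.

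(2) Otherwise, choose convex weights $\zeta_i$ with $\sum_i\zeta_iU_j^i\le r_k$ for all $j$; they exist by the minimax theorem. Put $\bar{\mathbf x}=\sum_i\zeta_i\mathbf x^i$ and $l=\lceil m+\log(1/\varepsilon)\rceil$, and return $TR^l\bar{\mathbf x}$.

**Theorem 12.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/(2\kappa\chi)$. Algorithm 2 returns an $\varepsilon$-solution after at most*

$$2^{O(m)}\chi^2\sqrt\kappa\log(1/\varepsilon)$$

*calls. In the SFP case it uses $O(\sqrt\kappa\log(1/\varepsilon))$ function calls and $O(\chi\sqrt\kappa\log(1/\varepsilon))$ operator calls. The implied constants are absolute.*

*Proof.* While $r_k>0$, the set $\Omega_k$ is an $m$-dimensional convex body, so its centroid has all $\lambda_j>0$. Lemmas 11 and 4(2) give $\langle\lambda,U^{k+1}\rangle\le r_k/(m+1)\le\tau$. By Lemma 4(1),

$$\operatorname{vol}\Omega_{k+1}\le(1-1/e)\operatorname{vol}\Omega_k .$$

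We have $-\Delta^2\le\omega_k\le3\Delta^2$, by (15) and the definition of the initial state. Put $a=r_k/(4\Delta^2)$. By concavity, $\omega_k\ge0$ on the image of $\Sigma$ under the homothety of ratio $a$ centred at a maximizer of $\omega_k$. So $\Omega_k$ contains a cone of height $r_k$ over this image, and

$$\frac{4\Delta^2a^m}m\operatorname{vol}\Sigma\le\operatorname{vol}\Omega_k\le3\Delta^2(1-1/e)^k\operatorname{vol}\Sigma .$$

Thus $r_k\le8\Delta^2e^{-k/(3m)}$. The algorithm stops after at most $1+3m\log(8/s)$ rounds, which is at most $2^{O(m)}\log(1/\varepsilon)$. Multiplying by the cost of a round gives the stated bounds, and these also cover the final application of $R^l$.

It remains to check the output. Put $\bar\xi=TP\bar{\mathbf x}$ and $\bar{\mathbf e}=(I-P)\bar{\mathbf x}$. By convexity and (15),

$$f_j(\bar\xi)+L|\bar{\mathbf e}|_j^2\le s\Delta^2\qquad\text{for all }j.$$

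Lemma 6 gives $\operatorname{dist}(\bar\xi,\mathcal S)\le\varepsilon\Delta/2$. Since $f_j\ge-\Delta^2$ and $L\ge2$, we also have $\|\bar{\mathbf e}\|^2\le\sum_j|\bar{\mathbf e}|_j^2\le m\Delta^2$. Therefore $\|TR^l\bar{\mathbf x}-\bar\xi\|\le2^{m/2}\gamma^l\sqrt m\,\Delta\le\varepsilon\Delta/2$. □

*Remark 13.* The weak convergence theorems of [5] allow nonsmooth functions and operators without closed range, and one of their stepsize rules needs no knowledge of $\|A\|$. Our theorems do not cover those situations. We have not optimized the numerical constants.

## 4. Lower Bounds

A *deterministic method* accesses the data only through the calls of Definition 1. It may choose the arguments of these calls, and its output, as arbitrary functions of the earlier answers. We require only that its total number of calls have a finite bound for given $m,\kappa,\chi,\varepsilon$. In this section all spaces are $\ell^2$.

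**Theorem 14.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $\kappa\ge2$ and $\chi\ge3$, and let $\varepsilon$ be sufficiently small in terms of these parameters.*

*(1) A deterministic method that finds an $\varepsilon$-solution of every problem satisfying (A1)–(A3) makes at least $c_02^{m/2}\chi^2\sqrt\kappa\log(1/\varepsilon)$ operator calls in the worst case.*

*(2) If the method need only handle the SFP case, its worst-case numbers of operator calls and function calls are at least $c_0\chi\sqrt\kappa\log(1/\varepsilon)$ and $c_0\sqrt\kappa\log(1/\varepsilon)$, respectively.*

*Proof.* We construct two problems, labelled $+$ and $-$, which have distant solution sets but are hard to distinguish.

Put $k=\lfloor\chi/3\rfloor$ and $l=\lfloor m/2\rfloor-1$. Let $\tau=1/\chi$ in (1) and $\tau=1$ in (2), where $m=2$. For an integer $n\ge2$, take an orthonormal family

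$$e_{i,s}\quad(1\le i\le2n,\ 1\le s\le3k),\qquad o_1,\dots,o_l .$$

The vectors $e_{i,s}$ with fixed $i$ form *block $i$*. The last third of block $i$ and the first third of block $i+1$ form *junction $i$*. Let $X$ be the span of all the blocks, and put $u_i=(3k)^{-1/2}\sum_se_{i,s}$.

*The first two constraints.* Let $Y^+$ be the orthogonal projection onto the span of the vectors $e_{i,2k+s}-e_{i+1,s}$ with $i<2n$ and $s\le k$. Define $Y^-$ in the same way, but with a plus sign at junction $n$. Put $v=(3/k)^{1/2}\sum_{s\le k}e_{1,s}$. For $Y=Y^\pm$, define

$$c_1(y)=\tfrac12\|y\|^2+\tfrac{\kappa-1}2\|Yy\|^2-\tau\langle v,y\rangle+\omega,\qquad c_2(y)=\tfrac12\|y\|^2,$$

$$A_2x=\tfrac12\sum_i\sum_{s<3k}\langle x,e_{i,s+1}-e_{i,s}\rangle e_{i,s},$$

where $\omega$ is chosen below. Take $A_1=\tau P_X+(1-\tau)Y$ in (1), and $A_1=I$ in (2). The nonzero singular values of $A_2$ are $\sin(\pi s/(6k))$ for $1\le s<3k$, and they lie in $[1/\chi,1]$.

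The second constraint says that $P_Xx=\sum_ia_iu_i$ for some scalars $a_i$. For such $x$ and the sign $+$,

$$f_1(x)=\tau^2\Big(\frac12\sum_ia_i^2+\frac b2\sum_{i<2n}(a_i-a_{i+1})^2-a_1\Big)+\omega,\qquad b=\frac{\kappa\tau^{-2}-1}6, \tag{18}$$

with the additional term $\frac12\|x-P_Xx\|^2$ in (2). The minimizer solves

$$a_i+b(2a_i-a_{i-1}-a_{i+1})=\begin{cases}1,&i=1,\\0,&i>1,\end{cases}\qquad a_0=a_1,\quad a_{2n+1}=a_{2n}.$$

Hence $\sum_ia_i=1$, and $a_i$ is proportional to $\cosh(\vartheta(2n+\frac12-i))$, where $4b\sinh^2(\vartheta/2)=1$ and $0<\vartheta\le b^{-1/2}$. The matrix of this system has spectrum in $[1,1+4b]$, so $a_1\ge1/(1+4b)$. It follows that

$$\frac{e^{-2n/\sqrt b}}{1+4b}\le\delta_0:=2a_{2n}\le1 . \tag{19}$$

Choose $\omega=\tau^2a_1/2$, so that the minimum of (18) is zero. Changing the signs of blocks $n+1,\dots,2n$ interchanges the two problems. With $o_0=u_{2n}$, the first two constraints are therefore consistent and force $\langle x,o_0\rangle=\pm\delta_0/2$.

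*The remaining constraints.* Put $t_0=\langle x,o_0\rangle+\delta_0/2$. For $1\le i\le l$, put $t_i=\langle x,o_i\rangle$ and

$$\delta_i=(2\delta_{i-1}-\delta_{i-1}^2)^{1/2}\in[\delta_{i-1}^{1/2},1].$$

Let $Z\subset\mathbb R^2$ be the unit disc centred at $(1,0)$. In both problems, impose

$$(t_{i-1},t_i)\in Z,\qquad(\delta_{i-1}-t_{i-1},\,\delta_i-t_i)\in Z\qquad(1\le i\le l). \tag{20}$$

If $t_{i-1}=0$, the $i$th pair holds exactly when $t_i=0$. If $t_{i-1}=\delta_{i-1}$, it holds exactly when $t_i=\delta_i$. So both problems are consistent, and their solution sets are at distance at least $\delta_l\ge\delta_0^{2^{-l}}$.

Each condition in (20) has the form (4). Here $A_j$ is the projection onto $\operatorname{span}\{o_{i-1},o_i\}$, and $c_j(y)=\frac12(\|y-y_j\|^2-1)$ for a point $y_j$ of this plane with $\|y_j\|^2\le2$. If $m$ is odd, add the trivial constraint with $A_m=0$ and $c_m=c_2$.

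Condition (A1) is clear, and $\Delta\le2$. To check (A2), note that $\sum_{j\in J}A_j^*A_j$ leaves $X$ invariant and is a sum of commuting projections on $X^\perp$. On $X$ it is at least $\tau^2I$ if $1\in J$. Otherwise it consists of an integer multiple of the projection onto $\mathbb Ru_{2n}\subset\ker A_2$, possibly with $A_2^*A_2$ added. Its nonzero spectrum is always at least $\chi^{-2}$.

Take $n=\lfloor2^{l-2}\sqrt b\log(1/\varepsilon)\rfloor$. For small $\varepsilon$, (19) gives $\delta_l>4\varepsilon$. Then no point is an $\varepsilon$-solution of both problems.

*The resisting oracle.* We choose the orthonormal family while the method runs. Order the $e_{i,s}$ lexicographically. At the start, fix the $o_i$ and blocks $1$ and $2n$. Further vectors are fixed from the two ends inwards, after the argument of a call has been received and before it is answered. Each new vector is chosen orthogonal to the vectors already fixed and to all arguments received so far. The hidden vectors are chosen in the same way at the end. As long as junction $n$ is hidden, every argument is orthogonal to it, and the answers are the same for both signs.

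To count operator calls, fix a whole junction as soon as one of its vectors is fixed. Only calls to $A_2$ or $A_2^*$ then require new vectors. Each such call advances each end by at most one vector of a middle third, or by one junction. Thus junction $n$ is still hidden after $(n-1)k$ such calls.

To count function calls in (2), fix whole blocks instead. Only calls to $c_1$ then require new vectors, namely one block at each end. Thus junction $n$ is still hidden after $n-2$ such calls.

A method that stops within either budget returns the same point for both problems, and so fails on one of them. The bounds follow from $k\ge\chi/6$, $b\ge\kappa/(12\tau^2)$ and $2^l\ge2^{m/2}/3$. □

## 5. Application to the Split Equality Problem

Let $A:\mathcal H_1\to\mathcal H_3$ and $B:\mathcal H_2\to\mathcal H_3$ be bounded and linear. For level sets, Moudafi's split equality problem [22] is to find $(x,y)$ with

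$$c(x)\le0,\qquad q(y)\le0,\qquad Ax=By. \tag{21}$$

Suppose that $c$ and $q$ are strongly convex with constants $\alpha$ and $\beta$, and that their gradients are Lipschitz with constants $\kappa\alpha$ and $\kappa\beta$. Suppose also that $A$, $B$ and $(x,y)\mapsto Ax-By$ have closed ranges. Choose $0<\sigma\le\nu$ so that each of these three operators has norm at most $\nu$ and is bounded below by $\sigma$ on the orthogonal complement of its kernel.

*Algorithm 3.* On $\mathcal H=\mathcal H_1\times\mathcal H_2$, run Algorithm 1 with $m=3$, $\chi=2\nu/\sigma$, and

$$A_1(x,y)=x,\quad A_2(x,y)=y,\quad A_3(x,y)=\frac{Ax-By}\nu,\qquad c_1=\frac c\alpha,\quad c_2=\frac q\beta,\quad c_3=\frac12\|\cdot\|^2 .$$

**Theorem 15.** *Under the assumptions of this section, if (21) is consistent, then the iterates of Algorithm 3 converge in norm to a solution $(x^*,y^*)$, and*

$$\|(x_n,y_n)-(x^*,y^*)\|\le64\,\Gamma\Delta\Big(1-\frac1{1536\,\kappa\chi^2}\Big)^n .$$

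*For $\varepsilon\le1/(2\kappa\chi)$, Algorithm 2 with the same data finds an $\varepsilon$-solution in $O(\chi^2\sqrt\kappa\log(1/\varepsilon))$ calls.*

*Proof.* With these data, (4) is (21), and (A1) and (A3) hold. Condition (A2) is immediate except for $J=\{1,3\}$ and $J=\{2,3\}$.

For $J=\{1,3\}$ we have $N_J=\{0\}\times\ker B$. If $z=(x,y)\in V_J$, then

$$\sigma\|y\|\le\|By\|\le\nu(\|x\|+\|A_3z\|).$$

Hence $\|z\|^2\le3(\nu/\sigma)^2(\|A_1z\|^2+\|A_3z\|^2)$. The case $J=\{2,3\}$ is symmetric. Theorems 9 and 12 now apply. □
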